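# A 42-Approximation for the Directed Minimum Latency Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *directed minimum latency problem*, a path starts at the root of an asymmetric metric and must visit all vertices so as to minimize the sum of their arrival times. We reduce this problem to rounding the standard LP relaxation of the asymmetric traveling salesman problem. Suppose that this relaxation can be rounded in deterministic polynomial time, within a constant factor $\rho$, on every subset of the vertices. Then for every fixed $\epsilon>0$ we obtain a deterministic polynomial time algorithm for directed latency with ratio $e(2\rho+\frac43)+\epsilon$. We also give a rounding algorithm with $\rho=7$, so the ratio is below $42$ in every asymmetric metric. The polynomial time algorithm of Blauth and Mousavi has ratio about $8\cdot10^7$.

For the special case of minimizing total regret in a symmetric metric, the same reduction gives a ratio below $12$.

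## 1 Introduction

The minimum latency problem measures a route by the total waiting time of its clients. In symmetric metrics, Blum et al. [3] gave a constant factor approximation, and the work of Goemans and Kleinberg [9] and Chaudhuri et al. [4] brought the ratio to $3.59$. These algorithms concatenate tours of geometrically increasing length. In an asymmetric metric a return to the root can be arbitrarily expensive, and a vertex skipped early may be very hard to reach later.

Nagarajan and Ravi [13] began the study of the directed problem with a polynomial time $O(n^{1/2+\epsilon})$-approximation. Friggstad, Salavatipour and Svitkina [6] improved the ratio to $O(\log n)$. Friggstad and Swamy [7] obtained a constant ratio in time $n^{O(\log n)}$ by guessing one vertex of the optimal path at each distance scale. Blauth and Mousavi [2] then achieved a constant ratio in polynomial time. Their constant, which they did not fully optimize, is about $8\cdot10^7$.

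Directed latency is, up to a constant factor, at least as hard to approximate as the asymmetric traveling salesman problem (ATSP) [13]. Svensson, Tarnawski and Végh [15] gave the first constant ratio for ATSP, and Traub and Vygen [16] improved it. Hajiaghayi and Yun [10] recently reached a ratio below $12.261$ relative to the standard LP. Li [12] showed that the path version of ATSP reduces to the tour version with arbitrarily small loss. Zhao and Xiao [19] gave constant factor approximations for the related directed orienteering and $k$-stroll problems.

### 1.1 Problem Definition

An asymmetric metric $(V,d)$ has $n$ vertices and nonnegative rational distances that satisfy $d(v,v)=0$ and the triangle inequality. Given a root $r\in V$, we seek a spanning path starting at $r$ of minimum total latency. The *latency* of a vertex is the length of the path up to that vertex, and the minimum total is denoted $\mathsf{Opt}$. It suffices to find a spanning walk, since skipping repeated visits increases no latency. We write $d(P)$ for the length of a walk $P$, and also use $P$ for its vertex set. The arcs entering and leaving a set $X$ are denoted $\delta^-(X)$ and $\delta^+(X)$.

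**The ATSP relaxation.** For nonempty $S\subseteq V$, let $\mathsf{LP}(S)$ be the value of the following program on the arcs inside $S$.

$$
(ATSP)\qquad
\begin{array}{rll}
\min & \sum_{u,v} d(u,v)\,x_{uv} &\\
\text{s.t.} & x(\delta^+(v))=x(\delta^-(v)) & \forall v\in S\\
& x(\delta^-(X))\ge 1 & \forall\, \emptyset\ne X\subsetneq S\\
& x\ge0
\end{array}
$$

Let $\rho\ge1$ be a constant. A *$\rho$-rounding algorithm* for a class of metrics takes a metric $(V,d)$ of the class and a nonempty set $S\subseteq V$. In deterministic polynomial time it returns a tour on $S$ of length at most $\rho\cdot\mathsf{LP}(S)$.

### 1.2 Results and Paper Outline

Our main result (Theorem 2, Section 2) converts a $\rho$-rounding algorithm into a deterministic polynomial time $\big(e(2\rho+\frac43)+\epsilon\big)$-approximation for directed latency, for every fixed $\epsilon>0$. With the algorithm of [10] the ratio is below $70.3$. Section 3 gives a $7$-rounding algorithm, which brings the ratio below $42$. Section 4 treats regret metrics of symmetric metrics, where the ratio is below $12$. These guarantees are relative to $\mathsf{Opt}$, and we make no claim about latency relaxations. The exponent of the running time is a very large function of $\epsilon$.

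The algorithm works in phases separated by break-points, as in [13, 7]. The phase lengths grow geometrically from a shifted starting value, as in [9]. There are three steps.

First, we list polynomially many sequences of break-points, one of which is almost as useful as a sequence guessed from the optimal path. This builds on two ideas of [2]: counting the unvisited vertices, and exploiting the times at which the optimal path can return cheaply. Second, we define vertex penalties that make the phases independent prize-collecting path problems. Third, we reduce each path problem to tour problems with arbitrarily small loss. For this we adapt the decomposition and dynamic program of Li [12] to a setting where the set of vertices to be visited is unknown.

The third step lets us round fractional visits at any threshold in $(0,1)$. The path relaxations of [13, 7] require a threshold above $\frac12$.

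## 2 The Latency Algorithm

Fix an integer $k\ge2$ and put

$$\epsilon=\tfrac1k,\qquad \gamma=(1+\epsilon)^k\in[2,e),\qquad \Theta=\{\tfrac1k,\tfrac2k,\dots,\tfrac{k-1}k\}.$$

Throughout this section, "polynomial" means polynomial for fixed $k$. Let $\pi$ be an optimal path and $\ell(u)$ the latency of $u$ on it. We write $u\preceq v$ if $u$ occurs no later than $v$ on $\pi$.

If $\mathsf{Opt}=0$, an optimal path is obtained by listing the vertices $u\ne r$ in decreasing order of $|\{v:d(u,v)=0\}|$. So assume $\mathsf{Opt}>0$. The algorithm tries all values for the length $\Delta$ of the longest arc of $\pi$, and all offsets $\xi\in\{0,\dots,k-1\}$. It sets

$$q=\lceil\log_2(kn^2)\rceil+1,\qquad t_i=\frac{\epsilon\Delta}{n}(1+\epsilon)^{\xi}\gamma^{i-1}\quad(1\le i\le q).$$

For the correct $\Delta$ we have $t_q\ge n\Delta\ge d(\pi)$. Let $t(u)$ be the smallest $t_i$ that is at least $\ell(u)$.

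**Claim 1** *For some offset, $\sum_u t(u)\le(1+2\epsilon)(\gamma-1)\,\mathsf{Opt}$.*

**Proof:** Fix $u$, and let $\tau$ be the smallest number $\frac{\epsilon\Delta}n(1+\epsilon)^j$, with $j\ge0$ an integer, that is at least $\ell(u)$. Then $\tau\le\frac{\epsilon\Delta}n+(1+\epsilon)\ell(u)$. As $\xi$ varies, $t(u)$ takes each of the values $\tau,\tau(1+\epsilon),\dots,\tau(1+\epsilon)^{k-1}$ once. Their average is $(\gamma-1)\tau$. Sum over $u$ and use $\Delta\le\mathsf{Opt}$. ∎

From now on we consider the correct $\Delta$ and such an offset.

### 2.1 Choosing the break-points

Call a sequence of vertices $v_0=r,v_1,\dots,v_q$ *good* if there are *anchors* $a_1\preceq\dots\preceq a_q$, with $a_q$ the last vertex of $\pi$, that satisfy two conditions.

- (a) For $1\le i\le q$, we have $v_i\preceq a_i$, $\ell(a_i)\le t_i$ and $d(a_i,v_i)\le\epsilon t_i$.
- (b) Let $\phi(u)$ be the first $i\ge1$ with $u\preceq a_i$. Then $\Lambda:=\sum_u t_{\phi(u)}\le(1+\epsilon)\sum_u t(u)$.

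**Lemma 1** *One can compute in polynomial time a list of sequences that includes a good one.*

**Proof:** Let $m_i$ be the number of vertices of latency greater than $t_i$. Let $Y_i$ consist of the last $\min\{n,\,m_i+\lfloor\epsilon m_i\rfloor+1\}$ vertices of $\pi$, and put $Z_i=\{u\in Y_i:\ell(u)\le t_i\}$. For $i\le0$ put $m_i=n$, $Y_i=V$ and $a_i=v_i=r$. The sets $Y_i$ decrease, and each of $Z_1,\dots,Z_q$ is nonempty.

Fix an auxiliary ordering of $V$, to be chosen below. For $i=1,\dots,q$, define $C_i=\{u:d(u,v_{i-k})>\epsilon t_i\}$. Choose $a_i\in Z_i$ and $v_i$ by the first rule that applies.

1. If $a_{i-1}\in Z_i$, take $a_i=a_{i-1}$ and $v_i=v_{i-1}$.
2. If $Z_i\not\subseteq C_i$, take any $a_i\in Z_i\setminus C_i$ and $v_i=v_{i-k}$.
3. Otherwise let $a_i=v_i$ be the first vertex of $Z_i$ in the auxiliary ordering.

When rule 1 fails, $a_{i-1}$ precedes all of $Z_i$ on $\pi$. So the anchors are in order, and (a) follows by induction. The set $Z_q$ contains only the last vertex of $\pi$. At most $(1+\epsilon)m_i$ vertices follow $a_i$. With $t_0=0$, this gives

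$$\Lambda=\sum_{i=0}^{q-1}(t_{i+1}-t_i)\,|\{u:\phi(u)>i\}|\le(1+\epsilon)\sum_{i=0}^{q-1}(t_{i+1}-t_i)\,m_i=(1+\epsilon)\sum_ut(u).$$

Thus the sequence is good.

We next show that it has a short description. Encode step $i$ by one of two symbols if rule 1 or 2 applies, and otherwise by the rank of $v_i$ within $C_i$ in the auxiliary ordering. The sequence can be recovered from this code without knowing $\pi$.

We have $C_i\subseteq Y_{i-k}$. This is trivial for $i\le k$. For $i>k$, a vertex $u\notin Y_{i-k}$ precedes $a_{i-k}$, so $d(u,v_{i-k})\le2t_{i-k}\le\epsilon t_i$, because $\gamma^k\ge2k$. Hence the rank recorded by rule 3 is at most $\kappa_i$, the rank within $Y_{i-k}$ of the first vertex of $Z_i$.

Rule 3 can apply only for $i\in I=\{i:r\notin Z_i\}$. For these indices $|Z_i|=\lfloor\epsilon m_i\rfloor+1\ge(m_i+1)/k$. Also $|Y_{i-k}|\le2(m_{i-k}+1)$. Telescoping gives

$$\prod_{i\in I}\frac{|Y_{i-k}|}{|Z_i|}\le\prod_{i=1}^q\frac{2k(m_{i-k}+1)}{m_i+1}\le(2k)^q(n+1)^k.\tag{1}$$

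Now take a prime $N\in[n,2n]$ and identify $V$ with a set of residues modulo $N$. Order $V$ by the values of a uniformly random affine map $h$ modulo $N$, breaking ties in a fixed way. These values are uniform and pairwise independent.

Fix $i\in I$ and write $y=|Y_{i-k}|$ and $z=|Z_i|$. For $\lambda\ge1$ let $J=\lceil\lambda N/z\rceil\le2\lambda N/z$. By Chebyshev's inequality, the probability that no vertex of $Z_i$ has $h<J$ is at most $1/\lambda$. By Markov's inequality, the probability that more than $\lambda^2y/z$ vertices of $Y_{i-k}$ have $h<J$ is at most $2/\lambda$. Therefore $\Pr[\kappa_i>\lambda^2y/z]\le3/\lambda$, and

$$\mathbb E[\ln(\kappa_iz/y)]\le\int_0^\infty3e^{-s/2}\,ds=6.$$

By (1), some map $h$ satisfies $\prod_{i\in I}\kappa_i\le M:=(1000k)^q(n+1)^k$.

We try all $N^2$ maps and all codes whose ranks have product at most $M$. Each such code has $(M/\text{product})^2\ge1$, so there are at most $M^2(2+\sum_{j\ge1}j^{-2})^q\le4^qM^2$ of them. This is polynomial because $q=O(\log n)$. ∎

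### 2.2 Servicing vertices by a tour

A *penalty function* is a map $p:V\to\mathbb Q_{\ge0}$, and $p(X)=\sum_{v\in X}p(v)$. We use the threshold rounding of Bienstock et al. [1], averaged over thresholds as in Goemans [8]. Its analysis needs the following result.

**Theorem 1 (Frank [5], Jackson [11])** *Let $v$ be a vertex of an Eulerian directed multigraph. The arcs entering and leaving $v$ can be paired so that replacing each pair $(a,v),(v,b)$ by $(a,b)$ preserves the arc-connectivity between every two other vertices.*

**Lemma 2** *Assume a $\rho$-rounding algorithm. Given $u\in U\subseteq V$, penalties $p$ and a budget $b\ge0$, one can compute in polynomial time tours $T_\theta$ $(\theta\in\Theta)$ through $u$ inside $U$ such that $d(T_\theta)\le\rho b/\theta$. Their vertex sets decrease with $\theta$. Every closed walk $C$ through $u$ inside $U$ of length at most $b$ satisfies*

$$\sum_{\theta\in\Theta}p(U\setminus T_\theta)\le k\cdot p(U\setminus C).$$

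**Proof:** Minimize $\sum_{v\in U}p(v)(1-y_v)$ over nonnegative circulations $x$ on $U$ and vectors $y\in[0,1]^U$, subject to

$$y_u=1,\qquad d\cdot x\le b,\qquad x(\delta^-(X))\ge y_v\quad(v\in X\subseteq U\setminus\{u\}).$$

This LP can be solved using minimum cuts for separation. Its value is at most $p(U\setminus C)$.

Let $S_\theta=\{v:y_v\ge\theta\}$. Apply Theorem 1, after clearing denominators, to each vertex outside $S_\theta$. We obtain a circulation on $S_\theta$ of cost at most $b$ in which every cut has value at least $\theta$. So $\mathsf{LP}(S_\theta)\le b/\theta$, and the rounding algorithm supplies $T_\theta$. A vertex $v$ is omitted for at most $k(1-y_v)$ thresholds in $\Theta$, which gives the penalty bound. ∎

### 2.3 Servicing vertices by a path

We now obtain nearly the same guarantee for walks between two given vertices. Consider a family of walks in a vertex set $W$. A *fragment* in $U\subseteq W$ is a maximal subwalk, of one of these walks, that lies inside $U$. It may be a single vertex. Let $\mathrm{fr}(U)$ be the number of fragments in $U$, and let $\mathrm{diam}(U)=\max_{u,v\in U}d(u,v)$.

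A *division tree* is a binary tree of nonempty sets with root $W$, in which each internal set is partitioned by its two children. Its *width* is the maximum of $\mathrm{fr}(U)$ over all its sets. The next lemma is a version of the structural result of Li [12]. Appendix A gives a short proof.

**Lemma 3** *For every $m\ge1$ and $\eta>0$ there is a computable constant $w_0$ with the following property. Any family of at most $m$ walks in $W$, of total length at most $C$ (where $C>0$), has a division tree of width at most $w_0$ whose leaves satisfy $\sum_U\mathrm{fr}(U)\,\mathrm{diam}(U)\le\eta C$.*

**Lemma 4** *Assume a $\rho$-rounding algorithm. Given $s,s'\in V$, penalties $p$ and $B>0$ with $d(s,s')\le B$, one can compute in polynomial time $s$–$s'$ walks $P_\theta$ $(\theta\in\Theta)$ with $d(P_\theta)\le(1+5\epsilon)\rho B/\theta$. Every $s$–$s'$ walk $O$ of length at most $B$ satisfies*

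$$\sum_{\theta\in\Theta}p(V\setminus P_\theta)\le k(1+3\epsilon)\,p(V\setminus O).$$

**Proof:** Fix $O$ for the analysis. The algorithm does not depend on it.

*A reference path.* We first find a set $W$ that contains nearly all the penalty on $O$ and can be covered cheaply. The function $d'=\min\{d,B\}$ is an asymmetric metric, in which $O$ extends to a closed walk of length at most $2B$. For $d'$ we use the $7$-rounding algorithm of Section 3, although any constant would do.

Start with $X_0=V$. For $j=0,\dots,k-1$, apply Lemma 2 in $d'$ with $U=V$, $u=s$, $b=2B$ and all penalties outside $X_j$ set to zero. Obtain $X_{j+1}$ from $X_j$ by deleting the vertices of the tour $T_{1/k}$. This tour has $d'$-length at most $14kB$.

Put $\alpha_j=p(X_j\setminus O)$, a nonincreasing sequence. The tours of Lemma 2 are nested, so $p(X_{j+1})\le\frac k{k-1}\alpha_j$. Hence for every $j<k$,

$$p(X_k\cap O)\le p(X_{j+1})-\alpha_{j+1}\le\alpha_j-\alpha_{j+1}+\frac{\alpha_0}{k-1}.$$

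Some $j$ has $\alpha_j-\alpha_{j+1}\le\alpha_0/k$, and so $p(X_k\cap O)\le3\epsilon\alpha_0$. Let $W=(V\setminus X_k)\cup\{s'\}$, and let $O'$ be $O$ with the vertices outside $W$ skipped. Then

$$d(O')\le B,\qquad p(V\setminus O')\le(1+3\epsilon)\,p(V\setminus O).\tag{2}$$

Concatenate the $k$ tours, append $s'$ and skip repetitions. This gives a path $Q$ spanning $W$ of $d'$-length at most $KB$, where $K=14k^2+1$. Deleting its arcs with $d>B$ leaves at most $K+1$ paths of total $d$-length at most $KB$.

Apply Lemma 3 to these paths together with $O'$, using $m=K+2$, $C=(K+1)B$ and $\eta=\epsilon/(K+1)$. We get a division tree $\mathcal T$ whose leaves satisfy

$$\sum_U\mathrm{fr}(U)\,\mathrm{diam}(U)\le\epsilon B.\tag{3}$$

Every set of $\mathcal T$ is a union of at most $w_0$ intervals of $Q$ and contains at most $w_0$ fragments of $O'$. Here $w_0$ depends only on $k$.

*The dynamic program.* Fix $\theta$ and put $\mu=\epsilon B/n$. A state consists of:

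- a nonempty union $U$ of at most $w_0$ intervals of $Q$;
- a list of at most $w_0$ pairs $(u_j,u_j')$ of vertices of $U$;
- an integer $z$ with $0\le z\mu\le(1+5\epsilon)\rho B/\theta$.

A solution for the state has one $u_j$–$u'_j$ walk inside $U$ for each pair, with total length at most $z\mu$. Its penalty is that of the vertices of $U$ that it misses. We process the states by increasing $|U|$, and store a feasible candidate of least penalty among the following.

1. If the list is empty, the only candidate has no walks.
2. Choose a multiple $b$ of $\mu$ with $0\le b\le(1+2\epsilon)B$, and compute the tour $T_\theta$ of Lemma 2 for $U$, $u_1$, $p$ and $b$. The first walk follows this tour and then goes to $u'_1$. Every other walk goes directly from $u_j$ to $u'_j$.
3. Choose two states whose sets partition $U$. Chain their stored walks by direct arcs, using each walk once, to form walks with the required ends.

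There are polynomially many states and candidates. Let $P_\theta$ be the best walk stored for the set $W$ and the single pair $(s,s')$.

*Analysis.* Assign to each set $U$ of $\mathcal T$ the list of ends of the fragments of $O'$ in $U$. Suppose that a leaf $U$ has $f\ge1$ such fragments, of total length $l_U$. Joining them cyclically gives a closed walk on $O'\cap U$ of length at most $l_U+f\,\mathrm{diam}(U)$. Let $b$ be this bound rounded up to a multiple of $\mu$. By (2) and (3), $b\le(1+2\epsilon)B$.

The corresponding candidate of type 2 has length at most $\rho b/\theta+f\,\mathrm{diam}(U)$. The budget $b$ does not depend on $\theta$, so by Lemma 2 the penalties of these candidates sum over $\theta$ to at most $k\,p(U\setminus O')$. The same penalty bound holds for a leaf with $f=0$.

At an internal set of $\mathcal T$, use the candidate of type 3 given by the arcs of $O'$ between its two children. Any stored solutions for the children can be used, since their walks have the right ends. Their penalties add, since their sets are disjoint. Rounding up to a multiple of $\mu$ loses at most $\mu$ at each of the fewer than $2n$ sets of $\mathcal T$. Each arc of $O'$ is counted once, in a leaf or at an internal set. Since $\rho/\theta\ge1$, induction along $\mathcal T$ reaches a root state with

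$$z\mu\le\frac\rho\theta\Big(d(O')+2\sum_{\text{leaves }U}\mathrm{fr}(U)\,\mathrm{diam}(U)+3n\mu\Big)\le(1+5\epsilon)\frac{\rho B}\theta .$$

So all the states used are within range, and $\sum_\theta p(W\setminus P_\theta)\le k\,p(W\setminus O')$. Adding the penalty of $V\setminus W$ and applying (2) finishes the proof. ∎

### 2.4 Stitching the phases

Consider a sequence $v_0,\dots,v_q$ from Lemma 1. For $1\le i\le q$ define

$$B_i=(1+\epsilon)t_i,\qquad R_i=\{u:d(v_{i-1},u)\le B_i\}.$$

The set $R_i$ holds the vertices that phase $i$ can afford to reach. Discard the sequence unless $d(r,v_i)\le B_i$ and $v_i\in R_i$ for all $i$. A good sequence passes both tests, since from $r$ or from $v_{i-1}$ one can follow $\pi$ to $a_i$ and then go to $v_i$.

Add a dummy phase with $R_{q+1}=V$ and $t_{q+1}=4knt_q$. The penalty for missing a vertex is the wait until it is next within reach. Precisely, for $i\le q$ and $u\in R_i$, let $j$ be the first index greater than $i$ with $u\in R_j$, and put $p_i(u)=t_j-t_i$. For $u\notin R_i$ put $p_i(u)=0$. Let $\iota(u)$ be the first $i$ with $u\in R_i$. For vertex sets $A_1,\dots,A_q$ define

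$$\Phi(A_1,\dots,A_q)=\sum_ut_{\iota(u)}+\sum_{i=1}^qp_i(V\setminus A_i).$$

**Claim 2** *Let $A_{q+1}=V$, and let $\sigma(u)$ be the first $i$ with $u\in R_i\cap A_i$. Then $\sum_ut_{\sigma(u)}\le\Phi(A_1,\dots,A_q)$, with equality if $A_1\subseteq\dots\subseteq A_q$.*

**Proof:** The penalties paid by $u$ in phases before $\sigma(u)$ telescope to $t_{\sigma(u)}-t_{\iota(u)}$. Its remaining payments are nonnegative, and they vanish if the sets are nested. ∎

For each $i\le q$, apply Lemma 4 to $r$, $v_i$, $p_i$ and $B_i$, obtaining walks $P_{i,\theta}$. For each $\theta\in\Theta$ we build one route. In phase $i$ the route starts at $v_{i-1}$, goes directly to the first vertex of $P_{i,\theta}$ that lies in $R_i$, and follows $P_{i,\theta}$ from there to $v_i$. This phase visits all of $R_i\cap P_{i,\theta}$ and has length at most $(1+5\epsilon)(1+\rho/\theta)B_i$. The algorithm outputs the best spanning route found over all its choices.

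To bound the latency, take a good sequence. Let $O_i$ follow $\pi$ from $r$ to $a_i$ and then go to $v_i$. Then $d(O_i)\le B_i$, and the vertex set of $O_i$ is $\{u:u\preceq a_i\}$. If $\phi(u)=i$, then $v_{i-1}\preceq u\preceq a_i$, so $u\in R_i$. Thus $\sigma=\phi$ for the nested sets $O_i$, and Claim 2 gives $\Phi(O_1,\dots,O_q)=\Lambda$. Write $\Phi_\theta=\Phi(P_{1,\theta},\dots,P_{q,\theta})$. Lemma 4 now yields

$$\sum_{\theta\in\Theta}\Phi_\theta\le k(1+3\epsilon)\Lambda.\tag{4}$$

As $\Lambda\le nt_q$, each $\Phi_\theta$ is less than $t_{q+1}$. By Claim 2 no vertex is left to the dummy phase, so every route is spanning. Moreover $t_1+\dots+t_i\le\frac\gamma{\gamma-1}t_i$. Hence the route for $\theta$ has total latency at most

$$(1+\epsilon)(1+5\epsilon)\,\frac\gamma{\gamma-1}\Big(1+\frac\rho\theta\Big)\Phi_\theta.\tag{5}$$

It remains to choose $\theta$. We have $\sum_\Theta\theta=\frac{k-1}2$ and $\sum_\Theta\theta^2\le\frac{k-1}3$. By the Cauchy–Schwarz inequality,

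$$\sum_{\theta\in\Theta}\frac\theta{\rho+\theta}\ \ge\ \frac{(\sum_\Theta\theta)^2}{\sum_\Theta\theta(\rho+\theta)}\ \ge\ \frac{k-1}{2\rho+4/3}.$$

Together with (4), this shows that some $\theta$ satisfies

$$\Big(1+\frac\rho\theta\Big)\Phi_\theta\le\Big(2\rho+\frac43\Big)\frac{1+3\epsilon}{1-\epsilon}\,\Lambda.$$

By Claim 1 and condition (b), $\Lambda\le(1+\epsilon)(1+2\epsilon)(\gamma-1)\,\mathsf{Opt}$. Substituting in (5) bounds the latency by $(1+O(\epsilon))\,\gamma\,(2\rho+\frac43)\,\mathsf{Opt}$. Since $\gamma<e$ and $k$ may be any large constant, we have proved the following.

**Theorem 2** *Suppose that a class of asymmetric metrics has a $\rho$-rounding algorithm. For every fixed $\epsilon>0$, directed latency on this class has a deterministic polynomial time $\big(e(2\rho+\frac43)+\epsilon\big)$-approximation algorithm.*

## 3 Rounding the ATSP Relaxation

We give a $7$-rounding algorithm for all asymmetric metrics. This section does not use Section 2. Several of its tools come from earlier ATSP algorithms. Auxiliary nodes that force a circulation to cross a set are from Svensson [14]. Laminar costs, backbones, and flows that lead to the backbone are from [15, 16]. Here we choose all backbones in advance and then round a single circulation.

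Fix a set $S$ with $|S|\ge2$.

**Theorem 3 (Traub and Vygen [16]; see [17, Theorem 7.4])** *In polynomial time one can find an optimal solution $x$ of $(ATSP)$ with support digraph $G$, a laminar family $\mathcal L$ of nonempty proper subsets of $S$, and weights $w_L>0$, with these properties. For each $L\in\mathcal L$, the graph $G[L]$ is strongly connected and $x(\delta^-(L))=1$. Every circulation in $G$ has the same cost under $d$ as under*

$$c(u,v)=\sum_{L\in\mathcal L:\ u\notin L,\ v\in L}w_L.$$

The usual statement charges $w_L/2$ for a crossing in either direction, which is equivalent for circulations. In particular $\sum_Lw_L=c\cdot x=\mathsf{LP}(S)$. We work in $G$ with the costs $c$.

### 3.1 Regions and backbones

Call $A\subseteq S$ *regular* if $G[A]$ is strongly connected and $\mathcal L\cup\{A\}$ is laminar. For regular $A$ and $u,v\in A$, fix a $u$–$v$ path in $G[A]$ that enters each set of $\mathcal L$ at most once. To find it, contract the maximal sets of $\mathcal L$ properly inside $A$, take a simple path, and expand recursively. We call these the *fixed paths* of $A$. The *weight* of such a path is the sum of $w_L$ over the sets $L\subsetneq A$ that it meets. Its cost is at most its weight.

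We define *regions* recursively, starting with $S$. For a region $A$:

- The *backbone* $P_A$ is a fixed path of maximum weight, and $D_A$ is that weight. So every fixed path of $A$ costs at most $D_A$.
- $\mathcal B_A$ is the family of sets $L\in\mathcal L$ with $L\subsetneq A$ that meet $P_A$.
- The *core* $K_A$ is the union of $P_A$ and the sets of $\mathcal B_A$.
- For $L\in\mathcal B_A$, the set $L^\circ$ is obtained from $L$ by deleting $P_A$ and all sets of $\mathcal B_A$ properly inside $L$.

The sets $A\setminus K_A$ and $L^\circ$ $(L\in\mathcal B_A)$ partition $A\setminus P_A$. The strong components of the subgraphs that they induce are the next regions.

**Claim 3** *Every region is regular, the backbones partition $S$, and $\sum_AD_A\le\mathsf{LP}(S)$.*

**Proof:** Let $A$ be regular. Each part of the above partition lies inside or outside each set of $\mathcal B_A$. Any other set of $\mathcal L$ properly inside $A$ misses $P_A$, so it contains no set of $\mathcal B_A$. It therefore lies in one part and, being strongly connected, in one of the next regions. So those regions are regular.

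The backbones are nonempty and partition $S$ by construction. A set in $\mathcal B_A$ meets $P_A$, so it is contained in no smaller region. Hence the families $\mathcal B_A$ are disjoint, and the bound follows. ∎

Let $\mathcal B$ consist of $S$ and all sets of all the families $\mathcal B_A$. We call $A$ the *owner* of the sets in $\mathcal B_A$. The set $S$ is its own owner, and $S^\circ=S\setminus K_S$.

For $L\in\mathcal B$ we arrange some of the regions in a forest $\mathcal F_L$. Its roots are the strong components of $G[L^\circ]$. The children of a region $A$ are the strong components of $G[A\setminus K_A]$. Each region other than $S$ belongs to exactly one forest, and the cores of the regions of $\mathcal F_L$ partition $L^\circ$. For $v\in L^\circ$, let $\mathrm{reg}(v)$ be the region of $\mathcal F_L$ whose core contains $v$. Order each group of siblings, including the roots, so that all arcs between them go forward. This defines a preorder and a postorder of $\mathcal F_L$.

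**Claim 4** *Let $A\in\mathcal F_L$ and $v\in L^\circ\setminus A$. If some arc goes from $A$ to $v$, then $\mathrm{reg}(v)$ follows $A$ in postorder. If some arc goes from $v$ to $A$, then $\mathrm{reg}(v)$ precedes $A$ in preorder.*

**Proof:** Let $A'$ be the largest region of $\mathcal F_L$ that contains $A$ but not $v$. If $v$ is in the core of the parent of $A'$, both conclusions hold. Otherwise $v$ is in a sibling of $A'$, and the direction of the arc determines their order. ∎

Let $E_L$ be the set of arcs with both ends in $L$ that enter or leave a region of $\mathcal F_L$. Any set of $\mathcal B$ properly inside $L$ lies in $L\setminus L^\circ$ or in a single core of $\mathcal F_L$. So it contains no arc of $E_L$, and the sets $E_L$ are pairwise disjoint. The construction for $L$ will alter only arcs of $E_L$. We can therefore treat each $L$ separately.

### 3.2 Marking arcs

We work with the circulation $2x$. Fix $L\in\mathcal B$.

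**Claim 5** *Within the capacities $2x$ there is a family of polynomially many weighted paths that saturates all arcs from $S\setminus L$ to $L^\circ$. Each path starts with such an arc, has its internal vertices in $L^\circ$, and ends in $L\setminus L^\circ$.*

**Proof:** For $L=S$ take the empty family. Otherwise consider any $X\subseteq L^\circ$. The set $L\setminus X$ contains a vertex of the owner's backbone, so $x(\delta^-(L\setminus X))\ge1=x(\delta^-(L))$. Cancel the arcs from $S\setminus L$ to $L\setminus X$ on both sides. This shows that the capacity from $X$ to $L\setminus X$ is at least the capacity from $S\setminus L$ to $X$. These are the cut conditions for the required flow. Compute it and decompose it into simple paths, discarding cycles. ∎

On each path $\Gamma$ of this family we *mark* arcs $f_0,f_1,\dots$, with heads $u_0,u_1,\dots$, as follows. The arc $f_0$ is the first arc of $\Gamma$. If $u_j\in L^\circ$, then $f_{j+1}$ is the next arc of $\Gamma$ that leaves $\mathrm{reg}(u_j)$. Otherwise we stop. By Claim 4, the regions $\mathrm{reg}(u_j)$ strictly increase in postorder.

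We split the arcs of $E_L$ into parallel copies so that each path has its own copy of each of its marked arcs in $E_L$. The value of that copy is the weight of the path. All other copies are *unmarked*.

Say that $\Gamma$ *hits* $A\in\mathcal F_L$ if some $u_j$ lies in $A$. The subtree of $A$ is an interval in postorder, so these indices form an interval $[i,j]$. Call $f_i$ the *entry arc* and $f_{j+1}$ the *exit arc* of $\Gamma$ at $A$. They have three properties.

- The exit arc leaves $A$, since its tail lies in $\mathrm{reg}(u_j)\subseteq A$.
- The entry arc enters $A$. This is clear for $i=0$. For $i>0$, its tail lies in $\mathrm{reg}(u_{i-1})$. That region contains $u_{i-1}\notin A$ and omits $u_i\in A$, so it is disjoint from $A$.
- No other marked arc of $\Gamma$ enters $A$, since $f_{i+1},\dots,f_j$ have their tails in $A$.

Let $\psi(A)$ be the total weight of the paths that hit $A$. Call $A$ *heavy* if $\psi(A)\ge1$ and *light* otherwise. In $\mathcal F_L$, every ancestor of a heavy region is heavy.

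The exit arcs at a heavy region have total value at least $1$. Every region $A\in\mathcal F_L$ is entered by arcs of total value at least $2$, and all of the value coming from outside $L$ is on entry arcs. So a light region is entered by unmarked arcs of $E_L$ of total value at least $2-\psi(A)>1$.

### 3.3 Rounding the circulation

We transform $2x$ into a circulation in an auxiliary network. Each network arc stands for a walk in $G$ and has the cost of that walk. Steps 1 and 2 are carried out for every $L\in\mathcal B$.

1. **Bypasses.** Consider each maximal light region $A$ of $\mathcal F_L$, and each path $\Gamma$ hitting $A$ whose entry arc at $A$ is not $f_0$. Let $u$ be the head of the entry arc and $v$ the tail of the exit arc. Create private copies $\hat u$ and $\hat v$ of these vertices. Make the entry arc end at $\hat u$ and the exit arc start at $\hat v$. Add arcs $(\hat u,\hat v)$ and $(v,u)$, each with value equal to the weight of $\Gamma$. They stand for the corresponding fixed paths of $A$.

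2. **Hubs.** For each heavy $A$, select exit arcs at $A$ of total value exactly $1$, and subdivide them at their tails. For each light $A$, select unmarked arcs of $E_L$ entering $A$ of total value exactly $1$, and subdivide them at their heads. Split an arc into parallel copies if needed. Identify the subdivision nodes of $A$ into one node $h_A$.

   If several regions select the same arc, then they are all heavy or all light, and they are nested. Place the nodes of smaller regions nearer to the subdivided end. The piece farthest from that end stands for the original arc. The other pieces stand for the trivial walk at that end.

3. **Rounding.** Compute a minimum cost integral circulation with exactly one unit through every hub. Decompose it into simple cycles and keep those that contain hubs.

4. **Expansion.** Replace each arc by the walk it stands for. At a hub $h_A$, the incoming walk ends in $A$ and the outgoing walk starts in $A$. Connect them by a fixed path to the start of $P_A$, the backbone $P_A$ itself, and a fixed path from the end of $P_A$. Also add $P_S$, closed by a fixed path. Let $H$ be the union of the resulting closed walks.

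**Claim 6** *The cost of $H$ is at most $7\cdot\mathsf{LP}(S)$.*

**Proof:** Step 1 preserves flow conservation. It adds cost at most $2\psi(A)D_A\le2D_A$ for each maximal light region $A$. Step 2 preserves both conservation and cost, and puts exactly one unit through each hub. By the integrality of network flows, the circulation in step 3 costs no more than this fractional one. Step 4 adds at most $3D_A$ per region. The total is at most $2\,c\cdot x+5\sum_AD_A$, and Claim 3 gives the bound. ∎

**Claim 7** *$H$ is connected and spans $S$.*

**Proof:** Every backbone lies in $H$, so $H$ spans $S$. We show by induction on $|L|$ that each vertex of $L\in\mathcal B$ is connected in $H$ to the backbone $P$ of the owner of $L$. The case $L=S$ is the claim.

By the induction hypothesis, all of $L\setminus L^\circ$ is connected to $P$. Likewise, for each $A\in\mathcal F_L$, all of $K_A$ is connected to $P_A$. It remains to connect these backbones $P_A$ to $P$.

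We treat the heavy regions first, in reverse postorder. Follow the cycle forward from $h_A$. It leaves along the exit arc at $A$ of some path $\Gamma$. Suppose that it traverses a marked arc whose original head lies in a maximal light region. The arc comes out of $A$ or out of another maximal light region, and these are disjoint from the region in question. So it is an entry arc other than $f_0$, and the bypass forces the cycle onto the corresponding exit arc of $\Gamma$.

Thus the cycle follows $\Gamma$ until it first reaches one of the following.

- A vertex of $L\setminus L^\circ$.
- A vertex $u_j$ with $\mathrm{reg}(u_j)$ heavy. This region follows $A$ in postorder, by Claim 4 and the monotonicity of the marking.
- The hub of a heavy region $A'$. If this hub is on the exit arc at $A$, then $A'$ is a proper ancestor of $A$. If it is on a later marked arc $f_{j+1}$, then $A'$ contains $\mathrm{reg}(u_j)$, which follows $A$. Either way $A'$ follows $A$ in postorder.

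In each case $P_A$ is connected to $P$.

We then treat the light regions, in preorder. Follow the cycle one arc backward from $h_A$. It reaches the hub of a proper ancestor of $A$ in $\mathcal F_L$, or the tail $v\in L$ of an arc entering $A$. In the latter case Claim 4 shows that $v\in L\setminus L^\circ$ or that $\mathrm{reg}(v)$ precedes $A$. Again $P_A$ is connected to $P$. ∎

Since $H$ is a union of closed walks, its costs under $c$ and $d$ agree. Shortcutting an Euler tour of $H$ gives a tour on $S$. There are at most $|S|$ regions, and the network has polynomial size. This proves:

**Theorem 4** *There is a $7$-rounding algorithm for all asymmetric metrics.*

As $e(14+\frac43)<41.69$, Theorem 2 gives the following.

**Corollary 1** *Directed latency has a deterministic polynomial time $41.7$-approximation algorithm.*

## 4 Regret Metrics

Let $(V,d_0)$ be a symmetric metric with root $r$. The *regret* of a vertex $v$ on a path from $r$ is its latency minus $d_0(r,v)$. Minimizing total regret is the directed latency problem in the asymmetric metric

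$$d(u,v)=d_0(r,u)+d_0(u,v)-d_0(r,v).$$

Friggstad and Swamy [7] gave a quasi-polynomial time constant factor algorithm for this case, with ratio $778$ in the preprint. Blauth and Mousavi [2] obtained polynomial time, with their general constant. Our reduction loses less here, because its ratio depends only on how well closed tours can be rounded.

**Theorem 5** *Minimum total regret in symmetric metrics has a deterministic polynomial time $11.8$-approximation algorithm.*

**Proof:** The terms $d_0(r,\cdot)$ cancel on any circulation, so circulations have the same cost under $d$ and $d_0$. Take an optimal solution of $(ATSP)$ on $S$ and ignore arc directions. The resulting vector has $d_0$-cost $\mathsf{LP}(S)$ and value at least $2$ on every cut. Wolsey [18] showed that Christofides' algorithm returns a tour of length at most $\frac32$ times the cost of any such vector. This tour has the same length under $d$. So these metrics have a $\frac32$-rounding algorithm, and Theorem 2 applies with $e(3+\frac43)<11.78$. ∎

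## A Division trees of bounded width

We prove Lemma 3. Cutting along distance levels, and paying for extra fragments with the arcs that are cut, are ideas of Li [12]. We replace his iterative refinement by one extremal choice.

Put $\beta=\eta/12$ and $w_1=\max\{m,3,\lceil2/\eta\rceil\}$. For a division tree $\mathcal T$, let $\mathrm{cut}(\mathcal T)$ be the total length of the arcs of the walks whose ends lie in different leaves. Arcs are counted with multiplicity throughout. Choose an integer $w\ge w_1$ and a tree $\mathcal T$ of width at most $w$ so as to maximize

$$\mathrm{cut}(\mathcal T)-\beta C\ln\ln w.$$

Among the maximizers, choose one with the most leaves. The one-node tree has width at most $w_1$, and always $0\le\mathrm{cut}(\mathcal T)\le C$. So the maximum exists, and $\ln\ln w\le\ln\ln w_1+1/\beta$. This bound defines $w_0$.

For each leaf $U$, choose $a\in U$ with $\max_{v\in U}d(a,v)=\mathrm{diam}(U)$. A *level* of $U$ is a number $\lambda\in[0,\mathrm{diam}(U))$. It divides $U$ into two nonempty parts, according to whether $d(a,v)\le\lambda$. Its *crossing number* is the number of arcs $(u,v)$ of the walks, inside $U$, with $d(a,u)\le\lambda<d(a,v)$. By the triangle inequality, the levels crossed by one arc have measure at most its length. Let $\nu_j$ be the total measure, over all leaves, of the levels with crossing number $j$. Then

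$$\sum_j\nu_j=\sum_{\text{leaves }U}\mathrm{diam}(U),\qquad\sum_jj\,\nu_j\le C.$$

For an integer $h\ge0$, refine $\mathcal T$ by dividing every leaf at all its levels of crossing number at most $h$. There are finitely many distinct divisions, and we make them one at a time. Each new set is a slab of a leaf $U$, bounded by at most two of these levels.

Suppose that a fragment in $U$ leaves a slab and returns. If it leaves upward, it crosses the upper level. If it leaves downward, it crosses the lower level on its way back. So the slab has at most $\mathrm{fr}(U)+2h$ fragments, and the refined tree has width at most $w+2h$. Its cut value exceeds that of $\mathcal T$ by at least $g(h):=\sum_{j\le h}j\,\nu_j$.

For $h=0$, the maximality of the number of leaves gives $\nu_0=0$. For $h\ge1$, the maximality of the objective gives

$$g(h)\le\beta C\big(\ln\ln(w+2h)-\ln\ln w\big)\le\frac{2\beta C}{w\ln w}\,h.$$

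Put $J=w^2$. Summation by parts yields

$$\sum_{j\le J}\nu_j=\frac{g(J)}J+\sum_{j=1}^{J-1}\frac{g(j)}{j(j+1)}\le\frac{2\beta C}{w\ln w}(1+\ln J)\le\frac{6\beta C}w.$$

Also $\sum_{j>J}\nu_j\le C/w^2$. Therefore

$$\sum_{\text{leaves }U}\mathrm{fr}(U)\,\mathrm{diam}(U)\le w\sum_j\nu_j\le\Big(6\beta+\frac1w\Big)C\le\eta C.\qquad∎$$
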